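# A tempering proof of the fixed point theorem for the regularized particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Carmier, Kyrgyzov and Cournède that a regularized particle filter which resamples at every step stops learning a static parameter. For a Gaussian density, kernel smoothing amounts to raising the density to a power. The filtered density is therefore a geometric mixture of the prior and one explicit Gaussian, from which the limiting covariance, the mean and the residual error are read off. No matrix recursion has to be solved. The proof yields the sharp convergence rate, which corrects the one originally stated, and it extends to periodic resampling and modulated bandwidths.

**Keywords** Particle filtering · Kernel smoothing · Tempering · Exponential forgetting

## 1 Introduction

Particle filters represent posterior distributions by weighted samples and are a standard tool for online inference [6, 7]. When the quantity of interest does not move, repeated resampling leaves only a few distinct particles. The regularized particle filter (RPF) [9, 10] avoids this by perturbing each resampled particle, at the price of an inflated variance [13]. Carmier, Kyrgyzov and Cournède showed that this price is permanent. Their main result [4, Theorem 1] states that the posterior covariance tends to a non-zero fixed point, so that the error stays bounded away from zero. Our purpose is to give a simpler proof of that theorem.

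We work in its original framework. A fixed state $x_0\in\mathbb R^d$ is observed through

$$
y_n=x_0+\eta_n,\qquad n\ge1, \tag{1}
$$

where the $\eta_n$ are independent with law $\mathcal N(0,R)$. The prior density is $p_0=\mathcal N(\mu_0,\Sigma_0)$, and the likelihood of $y_n$, as a function of the state, is $g_n=\mathcal N(y_n,R)$. The matrices $R$ and $\Sigma_0$ are positive definite and need not commute. Expectations are taken over the observation noise.

The proof in [4] rests on closed forms for the solution of a coupled nonlinear matrix recursion, to be checked by induction. The same recursion is familiar from least squares and Kalman filtering with discounted data [1, 2], where it is linearized by passing to inverse covariances. The closest analysis of that kind known to us is by Bruce, Goel and Bernstein [3, Theorem 3 and Corollary 4], who allow general regressors. They propagate the inverse covariance, a rescaled error and the variance of that error, and then bound the eigenvalues of a product of three matrices. Specializing their recursions to (1) gives a second route to the theorem.

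A different tradition describes forgetting by raising a density to a power [8, 12]. Its equivalence with Gaussian covariance inflation is known, see for instance [5, Appendix E.1]. We borrow this idea and apply it to the smoothing step of the RPF. The filter then becomes a product of powers, and the whole theorem follows from one identity and two scalar geometric sums. The ingredients are classical, and our contribution is the shorter derivation.

Section 2 recalls the filter and the question it raises. Section 3 proves the theorem and then treats time-dependent bandwidths. Section 4 concludes, and an appendix discusses the sharpness of the error terms.

## 2 Sequential Monte Carlo setting

### 2.1 The regularized filter

At step $n$, the RPF weights its $N$ particles by $g_n$, resamples them, and adds to each a centered Gaussian perturbation. The covariance of the perturbation is $\alpha$ times that of the weighted sample. The choice made in [4], following [10], is

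$$
\alpha=\left(\frac{4}{N(d+2)}\right)^{2/(d+4)},
$$

but any $\alpha>0$ is allowed below.

The theorem of [4] concerns the filter in which Monte Carlo sums are replaced by integrals while $\alpha$ is kept positive [4, Eq. (23)]. We study the same object:

$$
\tilde p_n\propto p_{n-1}\,g_n,\qquad p_n=\tilde p_n*\mathcal N\big(0,\alpha\operatorname{Cov}(\tilde p_n)\big). \tag{2}
$$

Products and convolutions of Gaussians are Gaussian, so $p_n=\mathcal N(\mu_n,\Sigma_n)$. In terms of moments, (2) reads

$$
(\Sigma_{n-1}^{-1}+R^{-1})\mu_n=\Sigma_{n-1}^{-1}\mu_{n-1}+R^{-1}y_n,\qquad
\Sigma_n=(1+\alpha)(\Sigma_{n-1}^{-1}+R^{-1})^{-1}.
$$

These are Eqs. (24) and (25) of [4] for the model (1). We quote them only to identify the two formulations and will not use them.

### 2.2 The question

As in [4], accuracy is measured by the root mean squared error of a draw from $p_n$:

$$
\mathrm{RMSE}_n^2=\|\mu_n-x_0\|^2+\operatorname{Tr}\Sigma_n .
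$$

For the exact posterior, obtained when $\alpha=0$, this error is of order $n^{-1/2}$. The question is what happens when $\alpha>0$.

## 3 Results in the linear Gaussian case

### 3.1 Smoothing as tempering

Write $\beta=1+\alpha$.

**Lemma 1.** *The filter (2) satisfies $p_n\propto(p_{n-1}\,g_n)^{1/\beta}$.*

*Proof.* Let $\tilde p_n=\mathcal N(m,S)$. Convolving with $\mathcal N(0,\alpha S)$ gives $\mathcal N(m,\beta S)$. Up to normalization, so does raising $\tilde p_n$ to the power $1/\beta$. ∎

### 3.2 The fixed point

For $n\ge1$, the weighted mean of the observations that appears in [4] is

$$
\bar y_n=\sum_{j=1}^n w_j\,y_j,\qquad
w_j=\frac{\beta^{j-1}}{\sum_{k=1}^n\beta^{k-1}}=\frac{\alpha\beta^{j-1}}{\beta^n-1}.
$$

In the theorem, implied constants depend neither on $n$ nor on the observations.

**Theorem 1 (fixed point of the RPF).** *Let $\alpha>0$ and $t=(1+\alpha)^{-n}$.*

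1. *The covariance satisfies $\Sigma_n=\alpha R+O(t)$.*

2. *The mean satisfies $\mu_n=\bar y_n+M_n(\mu_0-\bar y_n)$, where $M_n$ is a deterministic matrix of size $O(t)$. Moreover $\mathbb E[\bar y_n]=x_0$, and $\mu_n-\bar y_n$ is $O(t)$ in $L^2$.*

3. *The residual covariance is*
$$
\mathbb E\big[(\mu_n-x_0)(\mu_n-x_0)^T\big]=\frac{\alpha}{2+\alpha}\,R+O(t).
$$

4. *The error is bounded below by a positive constant, for all $n$ and all observations. Asymptotically it is of order $\sqrt\alpha$:*
$$
\mathbb E\big[\mathrm{RMSE}_n^2\big]=\alpha\,\frac{3+\alpha}{2+\alpha}\operatorname{Tr}R+O(t).
$$

*Proof.* Iterating Lemma 1 gives $p_0$ the exponent $t$ and $g_j$ the exponent $\beta^{j-1-n}=(1-t)w_j/\alpha$. The $g_j$ share the covariance $R$ and the $w_j$ sum to one, so $\prod_j g_j^{w_j}\propto\mathcal N(\bar y_n,R)$. Hence

$$
p_n\;\propto\;\mathcal N(\mu_0,\Sigma_0)^{\,t}\;\mathcal N(\bar y_n,\alpha R)^{\,1-t}. \tag{3}
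$$

Take the gradient of the logarithm at any point $z$:

$$
\Sigma_n^{-1}(\mu_n-z)=t\,\Sigma_0^{-1}(\mu_0-z)+(1-t)(\alpha R)^{-1}(\bar y_n-z). \tag{4}
$$

The coefficient of $z$ gives $\Sigma_n^{-1}=t\,\Sigma_0^{-1}+(1-t)(\alpha R)^{-1}$. Inversion is smooth on positive definite matrices, so statement 1 follows.

Setting $z=\bar y_n$ gives the formula in statement 2, with $M_n=t\,\Sigma_n\Sigma_0^{-1}=O(t)$. By (1), $\bar y_n$ has mean $x_0$ and covariance

$$
\sum_{j=1}^n w_j^2\,R=\frac{\alpha^2(\beta^{2n}-1)}{(\beta^n-1)^2(\beta^2-1)}\,R=\frac{\alpha}{2+\alpha}\,\frac{1+t}{1-t}\,R. \tag{5}
$$

Thus $\bar y_n$ is bounded in $L^2$, and $\mu_n-\bar y_n$ is $O(t)$ in $L^2$. By Cauchy–Schwarz, replacing $\bar y_n-x_0$ by $\mu_n-x_0$ changes the second moment (5) by $O(t)$. This is statement 3.

Adding the traces in statements 1 and 3 gives the formula in statement 4. Finally, $\mathrm{RMSE}_n^2\ge\operatorname{Tr}\Sigma_n$, which is a deterministic positive sequence with a positive limit. ∎

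Formula (3) also explains the saturation. The exact posterior gives each likelihood the exponent 1, for a total of $n$. The RPF gives them exponents whose total is $(1-t)/\alpha$, so it never holds as much as $1/\alpha$ observations' worth of information. Identity (4) is the normal equation of discounted least squares, and (5) is the usual variance of a geometric moving average [11].

Theorem 1 contains all the conclusions of [4, Theorem 1], with two necessary corrections to the printed error terms.

- The rate is written there as $e^{-n\alpha}$. The true rate is $e^{-n\log(1+\alpha)}$. The two exponents agree to first order in $\alpha$, but the printed bound fails unless $\Sigma_0=\alpha R$.
- The error on the mean is written there as a factor multiplying $\bar y_n$. Statement 2 provides this factor, $I-M_n$, together with a term $M_n\mu_0$ that cannot be dropped.

Both points are justified in Appendix A.

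### 3.3 Time-dependent bandwidths

The same argument recovers the results of [4] on periodic resampling and bandwidth modulation. Nothing in this subsection is needed for Theorem 1.

Let step $k$ use a deterministic factor $\alpha_k\ge0$, where $\alpha_k=0$ means that no resampling takes place. At time $n$, set

$$
a_j=\prod_{k=j}^n\frac1{1+\alpha_k},\qquad
\nu_n=\sum_{j=1}^n a_j,\qquad
\bar y_n=\frac1{\nu_n}\sum_{j=1}^n a_jy_j,\qquad
s_n=\frac{a_1}{\nu_n}.
$$

Since $a_1\le\dots\le a_n\le1$, we have $s_n\le1/n\le1/\nu_n$.

**Lemma 2.** *The following estimates hold, with constants independent of $n$ and of the sequence $(\alpha_k)$:*

$$
\nu_n\Sigma_n=R+O(s_n),\qquad \|\mu_n-\bar y_n\|_{L^2}=O(s_n),\qquad \operatorname{Cov}(\bar y_n)=\frac{\sum_j a_j^2}{\nu_n^2}\,R .
$$

*In addition, $c/\nu_n\le\operatorname{Tr}\Sigma_n\le\mathbb E[\mathrm{RMSE}_n^2]\le C/\nu_n$ for some $c,C>0$.*

*Proof.* Lemma 1 gives $p_n\propto p_0^{a_1}\prod_jg_j^{a_j}\propto p_0^{a_1}\,\mathcal N(\bar y_n,R/\nu_n)$. Reading the logarithmic gradient as in (4), we get

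$$
\nu_n\Sigma_n=(R^{-1}+s_n\Sigma_0^{-1})^{-1},\qquad
\mu_n-\bar y_n=s_n\,(\nu_n\Sigma_n)\,\Sigma_0^{-1}(\mu_0-\bar y_n).
$$

The first matrix is smooth in $s_n\in[0,1]$ and lies between $(R^{-1}+\Sigma_0^{-1})^{-1}$ and $R$. By (1), $\bar y_n$ has mean $x_0$ and the stated covariance, which is at most $R$. This proves the three estimates and the lower bound.

For the upper bound, $a_j\le1$ gives $\operatorname{Cov}(\bar y_n)\le R/\nu_n$, and we also have $s_n^2\le1/\nu_n$. ∎

**Corollary 1** ([4, Corollary 1])**.** *Suppose that $\alpha_k=\alpha>0$ when $\ell$ divides $k$, and $\alpha_k=0$ otherwise. Let $n=m\ell+q$ with $0\le q<\ell$. As $m\to\infty$, up to errors $O(\beta^{-m})$,*

$$
\Sigma_n=\frac{\alpha R}{\ell+\alpha q},\qquad
\mathbb E\big[(\mu_n-x_0)(\mu_n-x_0)^T\big]=\frac{\alpha}{2+\alpha}\,\frac{\ell+\alpha(2+\alpha)q}{(\ell+\alpha q)^2}\,R .
$$

*Proof.* The exponents $a_j$ take the value 1 exactly $q$ times, and each of the values $\beta^{-1},\dots,\beta^{-m}$ exactly $\ell$ times. Up to $O(\beta^{-m})$, we therefore have $\nu_n=q+\ell/\alpha$, $\sum_ja_j^2=q+\ell/(\beta^2-1)$ and $s_n=0$. Apply Lemma 2, and use Cauchy–Schwarz as in Theorem 1. ∎

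Following [4], call the convergence optimal if the error is $O(n^{-1/2})$, understood here in mean square.

**Theorem 2** (compare [4, Theorem 2])**.**

1. *If $\sum_{n/2\le k\le n}\alpha_k$ is bounded in $n$, the convergence is optimal. This holds in particular when $\alpha_n=O(1/n)$.*

2. *Suppose that $\alpha_n\ge b\,n^{\epsilon-1}$ for all $n$, with $b>0$ and $0<\epsilon\le1$. Then $\mathrm{RMSE}_n\ge c'\,n^{(\epsilon-1)/2}$ for some $c'>0$, for all $n\ge1$ and all observations.*

*Proof.* By Lemma 2, it suffices to estimate $\nu_n$.

If the sums in statement 1 are at most $K$, then $a_j\ge e^{-K}$ for $n/2\le j\le n$. Hence $\nu_n\ge e^{-K}n/2$.

For statement 2, let $L_n=n^{1-\epsilon}/b$, which is nondecreasing and satisfies $\alpha_n\ge1/L_n$. We show by induction that $\nu_n\le L_n$. We have $\nu_0=0$, and $\nu_{n-1}\le L_n$ implies

$$
\nu_n=\frac{\nu_{n-1}+1}{1+\alpha_n}\le\frac{L_n+1}{1+1/L_n}=L_n .\qquad∎
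$$

Statement 1 also covers resampling with a fixed $\alpha$ at deterministic times that grow geometrically, since boundedly many of them fall in $[n/2,n]$. We do not treat the data-dependent resampling times of [4, Section 3.4].

## 4 Conclusions

In the linear Gaussian case, the smoothing step of the RPF tempers the posterior. With a constant bandwidth, the filtered density is the geometric mixture (3), and the fixed point theorem follows by differentiating its logarithm. With a varying bandwidth, the mean squared error is comparable to the inverse of the total exponent carried by the likelihoods.

Like the theorem of [4], these results concern the filter (2), which depends on the number of particles only through the bandwidth. They make no claim about Monte Carlo fluctuations or about non-Gaussian posteriors, for which Lemma 1 need not hold.

## Appendix A: Sharpness of the error terms

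**Covariance.** Multiply the identity $\Sigma_n^{-1}=t\,\Sigma_0^{-1}+(1-t)(\alpha R)^{-1}$ by $\Sigma_n$ on the left and by $\alpha R$ on the right. This gives

$$
\Sigma_n-\alpha R=t\,\Sigma_n\,(I-\alpha\Sigma_0^{-1}R).
$$

Therefore $(1+\alpha)^n(\Sigma_n-\alpha R)$ tends to $\alpha R\,(I-\alpha\Sigma_0^{-1}R)$, which is non-zero unless $\Sigma_0=\alpha R$. Apart from that case, the rate in Theorem 1 is exact. Since $1+\alpha<e^{\alpha}$, the error is then not $O(e^{-n\alpha})$.

**Mean.** The matrix $M_n=t\,\Sigma_n\Sigma_0^{-1}$ is invertible. If $\mu_0\ne0$, observations with $\bar y_n=0$ give $\mu_n=M_n\mu_0\ne0$. No purely relative error bound can therefore hold uniformly in the observations.

The convergence of $\mu_n-\bar y_n$ to zero is also exponentially fast almost surely. For any $1<\gamma<1+\alpha$, statement 2 of Theorem 1 shows that $\sum_n\gamma^{2n}\,\mathbb E\|\mu_n-\bar y_n\|^2$ is finite. Hence $\gamma^n\|\mu_n-\bar y_n\|\to0$ with probability one.
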